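\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}{Setting}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CAF}{\mathcal{C}_{\mathrm{AF}}}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Kernel Anchors: A Short Proof of Universality for\\ Arbitrage-Free Neural Operators}
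\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios, Limmer, Buehler, Horvath and Saqur recently showed that Lipschitz maps from a reproducing kernel Hilbert space (RKHS) into a controlled class of call-price surfaces can be approximated, uniformly on compact sets, by neural operators which never output a static arbitrage. Their proof reconstructs the input from samples, passes to a finite-dimensional surrogate problem, and solves that problem with a ReLU distance network.

We give a short, self-contained proof which needs none of these three steps. If the anchors of a soft nearest-neighbour rule are finite combinations of kernel sections, then the rule is \emph{exactly} the softmax of an affine function of finitely many samples. On the output side, one inequality controls large strikes and large maturities together. The argument gives the full theorem, with an affine backbone and for every RKHS.
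\end{abstract}

\section{Arbitrage-Free Universality without Dimension Reduction}

A neural operator replaces many runs of a pricing routine by evaluations of one trained map. When its outputs are European call-price surfaces, we want two things from the architecture: that it can approximate the pricing map, and that no output admits a static arbitrage. The \emph{arbitrage-free neural operator} (AFNO) of~\cite{AFNO} achieves both. It samples an input function at finitely many points, converts the samples into softmax weights, and uses the weights to average finitely many arbitrage-free surfaces. The main result of that paper,~\cite[Theorem~4.2]{AFNO}, states that this architecture is universal. We know of no proof of it other than the original one.

Related results follow two routes. The first projects the input onto a finite-dimensional space and approximates there; this is the route of~\cite{AFNO} and, for functionals on an RKHS, of~\cite{Zhou}. The second builds continuous simplex-valued weights and then approximates them by a neural network, as in the constrained approximation theorems of~\cite{KZLD} and the measure-valued ones of~\cite{Wang}. Either route has an intermediate approximation whose error must be controlled. Here we choose weights which the architecture computes exactly.

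The tools are classical. Averaging over a finite net with a partition of unity goes back to Schauder~\cite{Schauder}. Normalized Gaussian weights are those of Nadaraya--Watson regression~\cite{Nadaraya,Watson}, and Bena\"im~\cite{Benaim} proved their universality in finite dimensions. It is well known that they are softmaxes of affine functions, cf.~\cite[Lemma~1]{Nguyen}, and that Hilbert-space distances can be expanded through a kernel~\cite{Scholkopf}. The closest construction we know is that of Yan, Shi, Xi, Chen and Liao~\cite{Yan}, who use softmax partitions of unity on a function space with scores of the form $2\langle u,h\rangle-\|h\|^2$ and a \emph{discretized} inner product. Our observation is that in an RKHS one may choose the anchors $h$ in the span of the kernel sections, after which there is no discretization error at all.

\subsection{Contributions}

\subsubsection{Primary Contribution}
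We prove~\cite[Theorem~4.2]{AFNO} directly from its hypotheses (Theorem~\ref{thm:main}). No lemma of~\cite{AFNO} and no approximation theorem is invoked.

\paragraph{Why this is simpler.} The original argument changes in three places.
\begin{enumerate}
\item[(i)] \textbf{The dimension reduction disappears.} The original proof inverts Gram matrices along a complete interpolating sequence and shows that the resulting projections converge uniformly on compact sets \cite[Proposition~3.1]{AFNO}. It proves a finite-dimensional theorem \cite[Propositions~C.10 and~C.11]{AFNO}, and transfers it through a Lipschitz surrogate of the target. The one-line identity~\eqref{eq:key} lets us work in $\cH$ throughout, and the input is never reconstructed.
\item[(ii)] \textbf{No distance network is built.} In \cite[Lemma~C.3]{AFNO}, ReLU units compute $\ell^1$ distances, the anchors are split into near and far ones, and the temperature is tuned to the diameter of the target's range. Our scores are affine, and the inequality $te^{-t/\tau}\le\tau$ treats all anchors alike.
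\item[(iii)] \textbf{There is one tail estimate.} In \cite[Proposition~C.2]{AFNO}, large maturities and large strikes are handled separately, with cut-offs coupled by $R=e^{aS}-1$ for a tuned exponent $a$. The maturity estimate there amounts to using $f\le f^s$, for $0\le f\le1$, at the endpoint $s=q/p$. Taking $s$ slightly larger controls everything outside a square.
\end{enumerate}
We keep three ideas from~\cite{AFNO}: softening a nearest-neighbour rule, passing from grid nodes to cells by monotonicity, and mixing martingales with a random index.

\subsubsection{Secondary Contributions}
The RKHS need not have a complete interpolating sequence, and the backbone needs no hidden layer. A few more lines cover targets which are merely continuous and are defined only on the compact input set (Corollary~\ref{cor:cont}).

\paragraph{Why this is useful.} The two infinite-dimensional input spaces proposed in~\cite[Examples~2.2 and~2.3]{AFNO} have no complete interpolating sequence (Example~\ref{ex:sobolev}). Theorem~\ref{thm:main} applies to both.

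\subsection{Organization of the Paper}
Sections~\ref{s:prelim} and~\ref{s:framework} recall the spaces and the architecture. Section~\ref{s:results} states the results, and Appendix~\ref{s:proofs} proves them in full.

\section{Preliminaries}\label{s:prelim}

The definitions in this section and the next are those of~\cite{AFNO}.

\subsection{Input Spaces: Reproducing Kernel Hilbert Spaces}
Let $\cH$ be a real RKHS on a non-empty set $\cD\subseteq[0,\infty)^2$, with kernel $\kappa$ and norm $\|\cdot\|$; cf.~\cite{Aronszajn}. Thus $\cH$ is a Hilbert space of functions on $\cD$ which contains the \emph{kernel sections} $\kappa_x:=\kappa(\cdot,x)$, and
\[
u(x)=\langle u,\kappa_x\rangle\qquad(u\in\cH,\ x\in\cD).
\]
A countable family $(z_j)$ in $\cD$ is a \emph{complete interpolating sequence} if $u\mapsto(u(z_j))_j$ is an isomorphism of $\cH$ onto $\ell^2$ of the index set. We use this notion only for comparison.

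\subsection{Output Spaces: Arbitrage-Free Call Surfaces}

\begin{definition}[Arbitrage-Free Surfaces]
The set $\CAF$ consists of the continuous functions on $[0,\infty)^2$ of the form $C(T,K)=\mathbb{E}[(Z_T-K)^+]$, where $Z$ is a non-negative martingale, on some filtered probability space, with $Z_0=1$.
\end{definition}

Errors are measured in the weighted norms
\[
\|f\|_{p,\lambda}:=\sup_{T,K\ge0}e^{-\lambda T}(1+K)^p\,|f(T,K)|\qquad(p,\lambda>0).
\]

\begin{definition}[Uniformly Controlled Class]
Let $B>0$ and let $\omega$ be a modulus of continuity, i.e.\ a non-decreasing function with $\omega(\eta)\to0$ as $\eta\downarrow0$. A set $\cY\subseteq\CAF$ is \emph{uniformly controlled} with data $(p,\lambda,\omega,B)$ if each $C\in\cY$ satisfies
\[
\|C\|_{p,\lambda}\le B\qquad\text{and}\qquad|C(z)-C(z')|\le\omega(\|z-z'\|_1)\quad\text{for all }z,z'\in[0,\infty)^2.
\]
\end{definition}

\section{The AFNO Architecture}\label{s:framework}

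\subsection{Phases 1 and 2: Encoder and Backbone}
The encoder is specified by points $x_1,\dots,x_d\in\cD$, where $1\le d\le\max\{1,\dim\cH\}$, and a matrix $A\in\R^{d\times d}$. The backbone is a ReLU multilayer perceptron (MLP) $\alpha:\R^d\to\R^I$. Given a temperature $\tau>0$, they produce the probability vector
\begin{equation}\label{eq:weights}
w(u):=\Softmax\Big(\tfrac1\tau\,\alpha\big(A\,(u(x_k))_{k=1}^d\big)\Big),
\qquad\text{where }\Softmax(y)_i:=\frac{e^{y_i}}{\sum_je^{y_j}}.
\end{equation}
An affine map $z\mapsto Wz+b$ is an MLP of depth one. It is also a ReLU-MLP with one hidden layer, being equal to $W\ReLU(z)-W\ReLU(-z)+b$.

\subsection{Phase 3: Decoder}
A decoder provides, for all $R,S>0$ and $N,M\in\mathbb{N}_+$, a family of surfaces $\phi^{(N,M,R,S)}_\theta$ indexed by $\theta\in\R^{D_{N,M,R,S}}$. Of the hypotheses placed on the decoder in~\cite[Theorem~4.2]{AFNO}, we need the following two; they are Definition~3.3(ii) and Assumption~C.1 of that paper.

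\begin{ass}[Decoder for a Class $\cY$]\label{ass:dec}\leavevmode
\begin{enumerate}
\item[(a)] \textbf{No-Arbitrage:} Every $\phi^{(N,M,R,S)}_\theta$ lies in $\CAF$.
\item[(b)] \textbf{Bounded Grid Fitting:} There is a constant $B_{\mathrm{dec}}\in[1,\infty)$ with the following property. Given $R,S,\eta>0$, one can find $N,M$ with $R/N+S/M\le\eta$ such that each $C\in\cY$ has a fit $\phi=\phi^{(N,M,R,S)}_{\theta}$ with $\|\phi\|_{p,\lambda}\le B_{\mathrm{dec}}$ and
\[
|\phi-C|\le\eta\quad\text{at the nodes }(mS/M,\,nR/N),\quad0\le m\le M,\ 0\le n\le N.
\]
\end{enumerate}
\end{ass}

\subsection{The End-to-End Model}
An AFNO is a map on $\cH$ of the form
\begin{equation}\label{eq:afno}
\Phi(u):=\sum_{i=1}^Iw_i(u)\,\widetilde C_i,\qquad\text{where }\widetilde C_i:=\phi^{(N,M,R,S)}_{\theta_i}
\end{equation}
and $w$ is given by~\eqref{eq:weights}. All $I$ surfaces share the hyperparameters $N,M,R,S$.

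\section{Main Results: Universality over Every RKHS}\label{s:results}

\begin{setting}\label{set:main}
Let $0<q<p$ and $0<\frac qp\lambda<l<\lambda$. Let $\cH$ be an RKHS on $\cD$, and let $\cK\subseteq\cH$ be non-empty and compact. Let $\cY$ be uniformly controlled with data $(p,\lambda,\omega,B)$, and fix a decoder satisfying Assumption~\ref{ass:dec} for $\cY$.
\end{setting}

\begin{theorem}[Universal Arbitrage-Free Approximation]\label{thm:main}
In Setting~\ref{set:main}, let $\cF:\cH\to\cY$ be $L$-Lipschitz with respect to $\|\cdot\|_{q,l}$, and let $\varepsilon>0$. There is an AFNO~\eqref{eq:afno}, with $A$ the identity and $\alpha$ affine, which satisfies:
\begin{enumerate}
\item[(i)] \textbf{Uniform Approximation:} $\|\Phi(u)-\cF(u)\|_{q,l}\le\varepsilon$ for every $u\in\cK$.
\item[(ii)] \textbf{Arbitrage-Free Range:} $\Phi(\cH)\subseteq\operatorname{co}\{\widetilde C_1,\dots,\widetilde C_I\}\subseteq\CAF$, where $\operatorname{co}$ denotes the convex hull.
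\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The complete proof is in Appendices~\ref{s:lemmas} and~\ref{s:proofmain}. Cover $\cK$ by small balls whose centres $h_i$ are finite combinations of kernel sections. The weights $w_i(u)\propto e^{-\|u-h_i\|^2/\tau}$ then have the form~\eqref{eq:weights}, and it remains to fit $\widetilde C_i$ to $\cF(h_i)$.
\end{proof}

Each hypothesis above is among those of~\cite[Setting~4.1]{AFNO}, so Theorem~\ref{thm:main} contains~\cite[Theorem~4.2]{AFNO}. The hypothesis on the target can also be relaxed.

\begin{corollary}[Continuous Targets]\label{cor:cont}
In Setting~\ref{set:main}, the conclusion of Theorem~\ref{thm:main} holds for every map $\cF:\cK\to\cY$ which is continuous with respect to $\|\cdot\|_{q,l}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{s:proofcor}.
\end{proof}

\subsection{Illustration: Two Classes of Input Spaces}

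\begin{example}[Model Parameters]
The space $\R^n$ is an RKHS on $n$ points, and sampling reads off coordinates. Corollary~\ref{cor:cont} therefore covers continuous parameter-to-surface maps on compact subsets of $\R^n$. Written with one hidden layer, the affine scores have width $2n$ and at most $2n+2nI+I\le5nI$ non-zero parameters. This recovers the finite-dimensional theorem~\cite[Proposition~C.11]{AFNO}, with its size bounds.
\end{example}

\begin{example}[Anchored Sobolev Spaces]\label{ex:sobolev}
The kernel $\min\{K,K'\}\min\{T,T'\}$ generates the space of functions $\int_0^K\!\int_0^Tg$ with $g\in L^2([0,\infty)^2)$. This space contains every smooth function compactly supported in the open quadrant. Suppose that it had a complete interpolating sequence. The sequence would meet every ball in the quadrant, since otherwise a non-zero bump function would have only zero samples. Every such ball would then contain infinitely many of its points, so a bump equal to $1$ on a ball would have samples outside $\ell^2$, a contradiction. The same argument applies to the kernel $\min\{x,y\}$ on $(0,\infty)$. Both spaces are covered by Theorem~\ref{thm:main}.
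\end{example}

\section{Conclusion}
An AFNO does not have to recover its input in order to be universal. It only has to compare the distances from the input to finitely many anchors, and for anchors in the span of the kernel sections these comparisons are affine in finitely many samples. As in~\cite{AFNO}, the number of anchors is governed by the covering numbers of $\cK$; we claim no improvement in rates.

\appendix

\section{Proofs}\label{s:proofs}

\subsection{Auxiliary Results}\label{s:lemmas}

\begin{lemma}[Shape and Convexity]\label{lem:shape}
Each $C\in\CAF$ takes values in $[0,1]$, is non-increasing in $K$, and is non-decreasing in $T$. The set $\CAF$ is convex.
\end{lemma}
\begin{proof}
The payoff $(Z_T-K)^+$ lies in $[0,Z_T]$, is non-increasing in $K$, and is a submartingale in $T$ by Jensen's inequality. Since $\mathbb{E}[Z_T]=1$, the first claim follows. Let $Z^0,Z^1$ represent $C_0,C_1\in\CAF$, and let $t\in[0,1]$. On a product space with the product filtration, take $Z^0$, $Z^1$ and a Bernoulli$(t)$ variable $J$ to be independent, with $J$ known at time $0$. Then $(1-J)Z^0+JZ^1$ is a non-negative martingale started at $1$, and it represents $(1-t)C_0+tC_1$.
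\end{proof}

\begin{lemma}[Kernel Anchors]\label{lem:anchors}
In Setting~\ref{set:main}, for each $\delta>0$ there are $h_1,\dots,h_I\in\cH$ and weights $w$ of the form~\eqref{eq:weights}, with $A$ the identity and $\alpha$ affine, such that
\[
\sum_{i=1}^Iw_i(u)\,\|u-h_i\|\le2\delta\qquad\text{for every }u\in\cK.
\]
\end{lemma}
\begin{proof}
The span of the kernel sections is dense in $\cH$, because a function orthogonal to it vanishes at every point. By compactness, $\cK$ is covered by finitely many open $\delta$-balls with centres $h_1,\dots,h_I$ in this span. Write $h_i=\sum_{k=1}^da_{ik}\kappa_{x_k}$ for all $i$, with $d\ge1$ minimal. Then $d=1$ or the $\kappa_{x_k}$ are linearly independent, so $d\le\max\{1,\dim\cH\}$. Set
\[
\alpha(z)_i:=2\sum_{k=1}^da_{ik}z_k-\|h_i\|^2,\qquad\tau:=\delta^2/I.
\]
Fix $u\in\cK$, and put $r_i:=\|u-h_i\|^2$ and $r:=\min_ir_i<\delta^2$. By the reproducing property,
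\begin{equation}\label{eq:key}
\alpha\big(u(x_1),\dots,u(x_d)\big)_i=2\langle u,h_i\rangle-\|h_i\|^2=\|u\|^2-r_i.
\end{equation}
The common term $\|u\|^2$ cancels in the softmax, so $w_i(u)=e^{-r_i/\tau}/\sum_je^{-r_j/\tau}\le e^{-(r_i-r)/\tau}$. The Cauchy--Schwarz inequality and the bound $te^{-t/\tau}\le\tau$ now give
\[
\Big(\sum_iw_i(u)\sqrt{r_i}\Big)^2\le\sum_iw_i(u)\,r_i=r+\sum_iw_i(u)(r_i-r)\le\delta^2+I\tau=2\delta^2.\qedhere
\]
\end{proof}

\begin{lemma}[From the Grid to the Quadrant]\label{lem:decoder}
In Setting~\ref{set:main}, for each $\varepsilon>0$ there are $R,N,M$ such that every $C\in\cY$ admits a parameter $\theta$ with $\|\phi_\theta^{(N,M,R,R)}-C\|_{q,l}\le\varepsilon$.
\end{lemma}
\begin{proof}
Fix $s$ with $q/p<s<l/\lambda$, so that $0<s<1$. If $0\le f\le1$ and $\|f\|_{p,\lambda}\le b$, then $f\le f^s\le(b\,e^{\lambda T}(1+K)^{-p})^s$, and hence
\begin{equation}\label{eq:tail}
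e^{-lT}(1+K)^qf(T,K)\le b^s\,e^{-(l-s\lambda)T}(1+K)^{-(sp-q)}.
\end{equation}
Take $b:=B+B_{\mathrm{dec}}$. Since $l-s\lambda$ and $sp-q$ are positive, there is an $R>0$ such that the right-hand side is at most $\varepsilon$ outside $[0,R]^2$. Choose $\eta>0$ with $(1+R)^q(\eta+\omega(\eta))\le\varepsilon$, and take $N,M$ from Assumption~\ref{ass:dec}(b) with $S=R$. Let $C\in\cY$ and let $\phi$ be its fit.

By Lemma~\ref{lem:shape}, \eqref{eq:tail} applies to $f=|\phi-C|$, so the weighted error is at most $\varepsilon$ outside the square. If $z$ lies in the square, the monotonicity of $\phi$ in each variable places $\phi(z)$ between the values of $\phi$ at two corners $z_\pm$ of a grid cell containing $z$. As $\|z_\pm-z\|_1\le\eta$,
\[
|\phi(z_\pm)-C(z)|\le|\phi(z_\pm)-C(z_\pm)|+|C(z_\pm)-C(z)|\le\eta+\omega(\eta).
\]
Hence $|\phi(z)-C(z)|\le\eta+\omega(\eta)$. The weight is at most $(1+R)^q$ on the square, so the weighted error is at most $\varepsilon$ there too.
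\end{proof}

\subsection{Proof of the Main Theorem}\label{s:proofmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta>0$ with $2L\delta\le\varepsilon/2$, and take $h_i$ and $w$ from Lemma~\ref{lem:anchors}. Since $\cF(h_i)\in\cY$, Lemma~\ref{lem:decoder} gives decoder outputs $\widetilde C_i$, with common hyperparameters, such that $\|\widetilde C_i-\cF(h_i)\|_{q,l}\le\varepsilon/2$. Define $\Phi$ by~\eqref{eq:afno}. For $u\in\cK$,
\[
\|\Phi(u)-\cF(u)\|_{q,l}\le\sum_iw_i(u)\,\|\widetilde C_i-\cF(u)\|_{q,l}\le\sum_iw_i(u)\Big(\frac\varepsilon2+L\|h_i-u\|\Big)\le\frac\varepsilon2+2L\delta\le\varepsilon.
\]
This is (i). For every $u\in\cH$, $\Phi(u)$ is a convex combination of the $\widetilde C_i$, which lie in the convex set $\CAF$ by Assumption~\ref{ass:dec}(a) and Lemma~\ref{lem:shape}. This is (ii).
\end{proof}

\subsection{Extension to Continuous Targets}\label{s:proofcor}

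\begin{proof}[Proof of Corollary~\ref{cor:cont}]
By~\eqref{eq:tail}, $\|C\|_{q,l}\le B^s$ on $\cY$. By uniform continuity, there is a $\rho>0$ such that $\|\cF(u)-\cF(v)\|_{q,l}\le\varepsilon/3$ whenever $u,v\in\cK$ and $\|u-v\|\le\rho$. With $L:=2B^s/\rho$, it follows that
\[
\|\cF(u)-\cF(v)\|_{q,l}\le\varepsilon/3+L\|u-v\|\qquad\text{for all }u,v\in\cK.
\]
Apply Lemma~\ref{lem:anchors} with $\delta:=\varepsilon/(12L)$, and let $v_i$ be a point of $\cK$ nearest to $h_i$. For $u\in\cK$ we have $\|u-v_i\|\le\|u-h_i\|+\|h_i-v_i\|\le2\|u-h_i\|$. Use Lemma~\ref{lem:decoder} to fit $\widetilde C_i$ to $\cF(v_i)$ within $\varepsilon/3$. Then
\[
\|\Phi(u)-\cF(u)\|_{q,l}\le\sum_iw_i(u)\Big(\frac{2\varepsilon}3+2L\|u-h_i\|\Big)\le\frac{2\varepsilon}3+4L\delta=\varepsilon.
\]
The range statement follows as before.
\end{proof}

\end{document}
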